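\documentclass{amsart}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\kloc}{\kappa_{\mathrm{loc}}}

\title[The Price of Smoothness]{The Price of Smoothness: Sharp Slowdown Exponents for Bifurcation Models at Branch Collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A bifurcation model stores the solutions of a problem as stable equilibria of one weight-tied update. The known representation theorems provide Lipschitz updates, exclude the inputs where branches collide, and do not quantify convergence near those inputs. We determine how fast a smooth update can be there. If $n$ branches in $\R^m$ move along a line and cross at $x=0$ with distinct velocities, the best possible convergence factor per iteration is $1-\Theta(|x|^\kappa)$, where
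\[
\kappa=2\left\lceil\frac{n-1}{m}\right\rceil .
\]
The lower bound holds for every smooth update, hence for smooth networks of any depth and hidden width. It is attained by an explicit update that converges from almost every initialization at every input, including the collision. We also prove a lower bound for collisions of arbitrary shape, which is exact for cubic grids. Finally, we show that among linear branches no shape is harder to stabilize locally than the line.
\end{abstract}

\maketitle

\section{Introduction}

Representation theorems for equilibrium models are usually qualitative: they provide an update whose iterates eventually approach a correct answer. A model is run for finitely many steps, so the rate matters too. We study this rate for problems with several solutions, described by a set-valued map
\[
\cF(x)=\{f_1(x),\dots,f_n(x)\}\subset\R^m,\qquad x\in\cK\subset\R^d .
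\]
Jore and Liu \cite{JL} proposed to represent $\cF$ by the attractors of a weight-tied iteration
\[
y_{t+1}=g(y_t,x),
\]
which they call a \emph{bifurcation model}. For locally Lipschitz branches, they construct an update that is Lipschitz in $x$, converges from almost every $y_0$, and reaches every branch \cite[Theorem 2.2]{JL}. Their theorem excludes the \emph{unstable collapse set} $\cU$, where the pattern of equalities among the branches is not locally constant. Their update is the identity on $\cU$ and becomes arbitrarily slow near it.

This slowdown could be a feature of one construction. For $\cF(x)=\{-x,x\}$, the piecewise linear update
\[
g(y,x)=\max\{-|x|,\min\{2y,|x|\}\}
\]
takes every $y_0\ne0$ to a branch in finitely many steps. However, networks built from GELU, $\tanh$ or softmax are smooth, and the Allen--Cahn model in \cite{JL} is one of them. The obvious smooth update for this example, gradient descent on $(y^2-x^2)^2$, contracts only by a factor $1-\Theta(x^2)$. This leads to three questions.
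\begin{itemize}
\item[(Q1)] \textbf{Obstruction.} How much must a smooth update slow down when $n$ stable equilibria collide?
\item[(Q2)] \textbf{Attainment.} Can the best rate be achieved with no spurious attractors and no excluded inputs?
\item[(Q3)] \textbf{Geometry.} Which shapes of collision are the easiest, and which are the hardest?
\end{itemize}
We call $\kappa$ the \emph{slowdown exponent} if the best convergence factor at distance $|x|$ from the collision is $1-\Theta(|x|^\kappa)$. Our answers are as follows.
\begin{itemize}
\item \textbf{Obstruction.} Every collision has exponent at least $2\lceil q/m\rceil$, where $q$ is the degree needed for polynomial interpolation on the solution set. For branches on a line, $q=n-1$.
\item \textbf{Attainment.} For branches that cross on a line with distinct velocities, a higher-order momentum update attains $2\lceil(n-1)/m\rceil$. It is smooth, globally Lipschitz, and correct at every input. Gradient descent on any smooth energy has exponent at least $2n-2$ on the same problem. Thus state coordinates in which the solutions do not differ at all can reduce the exponent by a factor of up to $m$.
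\item \textbf{Geometry.} Cubic grids have exponent exactly $2n^{1/m}-2$, the least possible up to an absolute constant factor. Any $n$ linear branches through a point can be stabilized locally with exponent $2\lceil(n-1)/m\rceil$.
\end{itemize}

Four lines of earlier work are relevant. The first is the expressivity of equilibrium models \cite{BKK,LDOY,JL}. Liu \cite{Liu} strengthens the theorem of \cite{JL} to a jointly Lipschitz, permutation-equivariant update, again with convergence away from $\cU$. Neither theorem quantifies the rate near $\cU$.
The second concerns multistable systems. Critical slowing down of a given system near a bifurcation is classical \cite{Kuehn,ABOT}, whereas we optimize over all systems with prescribed attractors. The closest lower bound we know is due to Coelho and Kalantari \cite{CK}: a polynomial in one variable with $n$ collinear attracting fixed points has degree at least $2n-1$. The case $m=1$ of Theorem~\ref{thm:cluster} is a quantitative form of this count. Sontag \cite{Sontag} constructs polynomial vector fields with prescribed attractors, for a fixed finite set.
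The third is acceleration by memory \cite{Polyak}. Arjevani, Shalev-Shwartz and Shamir \cite{ASS} obtain $p$-th root rates for linear $p$-step methods on quadratics, and we borrow their step from a characteristic polynomial at $1$ to a spectral radius. Our Lyapunov function adapts the recursive design of homogeneous observers \cite{APA} to several colliding equilibria.
The fourth supplies algebraic tools: multivariate Bezoutians \cite{BCRS}, the even contact order of stable polynomials \cite{Knese,BKPS}, and the Segre bound proved by Nagel and Trok \cite{NT}.

Section~\ref{sec:theory} states and discusses the results, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in Appendices~\ref{app:lower}--\ref{app:worst}.

\section{Theoretical Results}
\label{sec:theory}

As in \cite{JL}, the setting is nonparametric and the recurrent state lives in the solution space $\R^m$. \emph{Smooth} means $C^\infty$ jointly in all variables. We write $\rho$ for the spectral radius and $e_1$ for the first coordinate vector, and we assume $n\ge2$.

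\begin{definition}[Representation and gap]
A smooth update $g$ \emph{stabilizes} $\cF$ at $x$ if every $a\in\cF(x)$ is a Lyapunov stable fixed point of $g(\cdot,x)$. It \emph{represents} $\cF$ at $x$ if, in addition, every $a\in\cF(x)$ attracts a neighborhood of itself and Lebesgue-almost every trajectory converges to a point of $\cF(x)$. The \emph{gaps} are
\[
\gamma_g(a,x):=1-\rho\big(D_yg(a,x)\big),\qquad \gamma_g(x):=\min_{a\in\cF(x)}\gamma_g(a,x).
\]
\end{definition}

Stability implies $\gamma_g\ge0$, and the gap is the asymptotic rate of convergence. Indeed, every trajectory converging to $a$ satisfies $\limsup_t\|y_t-a\|^{1/t}\le1-\gamma_g(a,x)$. Any smaller factor fails on an open set of initializations (Lemma~\ref{lem:cone}). So, in the long run, each further digit of accuracy costs on the order of $1/\gamma_g(x)$ iterations when the gap is small.

\begin{definition}[Collision and slowdown exponent]
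A \emph{collision} is a map $\cF$ on $[-1,1]$ with smooth branches $f_1,\dots,f_n$ that agree at $x=0$ and are pairwise distinct for $x\ne0$. Its \emph{slowdown exponent} $\kappa(\cF)$ is the infimum of all $\kappa$ for which there are a smooth $g$ and $c>0$ such that, for all small $x\ne0$, $g$ represents $\cF$ at $x$ and
\[
\gamma_g(x)\ge c|x|^\kappa .
\]
The \emph{local exponent} $\kloc(\cF)\le\kappa(\cF)$ is defined with ``stabilizes'' in place of ``represents''.
\end{definition}

A collision has $\cU=\{0\}$. The definition asks nothing of the dynamics at $x=0$, so excluding $\cU$ does not avoid the lower bounds below. For inputs in $\R^d$, they apply along smooth paths through a collision.

\subsection{How Slow Must a Smooth Model Be?}

For a finite set $A\subset\R^m$, let $q(A)$ be its \emph{interpolation degree}: the least $q$ such that every function on $A$ is the restriction of a polynomial of degree at most $q$. If $|A|=n$, then $1\le q(A)\le n-1$, and collinear sets have $q(A)=n-1$. Our first bound concerns a single input.

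\begin{theorem}[Clustered equilibria]
\label{thm:cluster}
Let $A$ be a set of $n$ points in a closed ball of radius $\varepsilon$ in $\R^m$, and let $1\le q\le q(A)$ be an integer. Let $g$ be a $C^{2q+1}$ map from this ball to $\R^m$, with $g(a)=a$ and $\rho(Dg(a))\le1$ for all $a\in A$. Suppose the partial derivatives of $y-g(y)$ of orders $1,\dots,2q+1$ are bounded by $\Lambda$. Then
\[
\min_{a\in A}\big(1-\rho(Dg(a))\big)\le C_{n,m}\,\Lambda\,\varepsilon^{2q/m}.
\]
\end{theorem}

On the real line, one can prove this by counting the additional fixed points that separate the attractors. In higher dimensions those points need not lie anywhere near the cluster. We use instead a smooth kernel whose restriction to $A\times A$ is diagonal, with entries $\det(I-Dg(a))\ge0$.

Smooth dependence on the input imposes a second obstruction, which rounds the exponent up to an even integer.

\begin{theorem}[Lower bound]
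\label{thm:lower}
Let $\cF$ be a collision, and let $q\ge1$ be an integer with $q(\cF(x))\ge q$ for all small $x\ne0$. If a smooth $g$ stabilizes $\cF$ at all small $x\ne0$, then
\[
\gamma_g(x)=O\big(|x|^{2\lceil q/m\rceil}\big)\qquad\text{as }x\to0 .
\]
In particular, every collision of $n$ branches in $\R^m$ satisfies
\begin{equation}
\label{eq:universal}
\kloc(\cF)\ge\max\Big\{2,\ \frac{2}{\mathrm e}\,n^{1/m}-2\Big\}.
\end{equation}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}. The size of a network and its training affect the implied constant, but cannot improve the exponent.

\textbf{Auxiliary states.} The number $m$ is the dimension of the whole recurrent state. A smooth scheme that uses its last $\ell$ iterates has state dimension $\ell m$ and equilibria $(f_i,\dots,f_i)$, so its exponent is at least $2\lceil q/(\ell m)\rceil$. A model that stores a branch label in a hidden coordinate can keep its equilibria apart. It has no collision in state space, and Theorem~\ref{thm:lower} does not apply to it.

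\subsection{Can the Lower Bound Be Attained?}
\label{sec:upper}

Let the branches be $b_1e_1,\dots,b_ne_1$, and put $p(u)=\prod_i(u-b_i)$. A first attempt is gradient descent on $p^2$ in the first coordinate, with a fast contraction in the others. For $b_i=ix$, its gap has order $x^{2n-2}$ in every dimension.

No gradient method does better. More generally, suppose that the Euclidean operator norm of $D_yg$ is at most $1$ at each branch. Applying Theorem~\ref{thm:cluster} to the scalar map $u\mapsto\langle e_1,g(ue_1,x)\rangle$ gives
\[
\min_i\big(1-\|D_yg(ixe_1,x)\|\big)=O(x^{2n-2}).
\]
For a gradient step the Jacobian is symmetric, so its norm equals its spectral radius. The same bound limits $c$ in any estimate $\|y_t-a\|\le(1-c)^t\|y_0-a\|$ that holds near all branches, which is the form used in \cite[Appendix A]{JL}. A faster smooth update must therefore let some errors grow before they decay.

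We do this by using the other $m-1$ coordinates as momenta. Translate the state so that $\sum_ib_i=0$. Let $k=\lceil(n-1)/m\rceil$, and define
\begin{equation}
\label{eq:data}
r(u)=\Big(u^2+\frac1n\sum_ib_i^2\Big)^{1/2},\qquad \alpha=r^{2k},\qquad h=p\,p'\,r^{2(km-n+1)} .
\end{equation}
Both $\alpha$ and $h$ are polynomials in $(u,b)$. Write the state as $z=(z_0,\dots,z_{m-1})$. With the convention $z_m:=-h(z_0)$, set
\begin{equation}
\label{eq:field}
v_0(z)=z_1,\qquad v_j(z)=\eta^jz_{j+1}-\alpha(z_0)^jz_1\quad(1\le j\le m-1),
\end{equation}
and
\begin{equation}
\label{eq:update}
\hat g(z;b)=z+\frac{\tau\,v(z)}{(1+\|z\|^2)^{km+1}} .
\end{equation}
Here $\eta,\tau>0$ are small constants independent of the input. For $m=1$ this is a damped gradient step on $p^2$. For $m=2$ it is a heavy-ball step whose friction $\alpha$ vanishes at the collision point.

\begin{theorem}[Optimal smooth representation]
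\label{thm:upper}
Let $\cK\subset\R^d$ be compact, let $b_1,\dots,b_n$ be smooth real functions near $\cK$, and let $f_i=b_ie_1\in\R^m$. Put $k=\lceil(n-1)/m\rceil$ and $\Delta(x)=\max_{i,j}|b_i(x)-b_j(x)|$. There are an update $g$ and a constant $c>0$ with the following properties.
\begin{enumerate}
\item (Regularity). The map $g$ is smooth and globally Lipschitz on $\R^m\times\cK$. Each $g(\cdot,x)$ is a diffeomorphism.
\item (Representation). It represents $\cF$ at every $x\in\cK$, including $x\in\cU$.
\item (Rate). Whenever $\Delta(x)>0$, every branch satisfies
\[
\gamma_g(f_i(x),x)\ge c\,\Delta(x)^{2k}\prod_{j\ne i}\Big(\frac{b_i(x)-b_j(x)}{\Delta(x)}\Big)^2 .
\]
\end{enumerate}
\end{theorem}

The main difficulty, handled in Appendix~\ref{app:upper}, is to exclude cycles and other spurious attractors uniformly as the friction vanishes. Together with Theorem~\ref{thm:lower}, this gives our main result.

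\begin{corollary}[Exact exponent on a line]
\label{cor:line}
Let $\cF$ be a collision with branches $b_i(x)e_1\in\R^m$ and distinct velocities $b_1'(0),\dots,b_n'(0)$. Then
\[
\kappa(\cF)=\kloc(\cF)=2\left\lceil\frac{n-1}{m}\right\rceil ,
\]
and both infima are attained.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} applies with $q=n-1$. All differences $|b_i-b_j|$ with $i\ne j$ have order $|x|$, so Theorem~\ref{thm:upper} gives $\gamma_g(x)\ge c|x|^{2k}$ near $0$.
\end{proof}

For example, the seven branches $xe_1,\dots,7xe_1$ have exponents $12,6,4,4,4,2$ in dimensions $m=1,\dots,6$. Further dimensions give no improvement.

\textbf{Curves.} The corollary also holds for branches $(b_i(x),\Gamma(b_i(x),x))$ on a smooth graph, because the shear $(u,y')\mapsto(u,y'-\Gamma(u,x))$ preserves gaps, stability and null sets. By the implicit function theorem, branches have this form in suitable linear coordinates whenever they solve a smooth system of $m$ equations whose Jacobian in $y$ has a one-dimensional kernel at the collision.

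\subsection{Which Collisions Are Easiest and Hardest?}

We now consider \emph{linear collisions} $\cF(x)=xA$, where $A\subset\R^m$ has $n$ points. Theorem~\ref{thm:lower} is exact for a second family, very different from the line.

\begin{corollary}[Exact exponent on a grid]
\label{cor:grid}
Let $A=\{1,\dots,s\}^m$ with $s\ge2$, so that $n=s^m$. Then $\cF(x)=xA$ has $\kappa(\cF)=\kloc(\cF)=2n^{1/m}-2$.
\end{corollary}

\begin{proof}
A monomial of degree less than $m(s-1)$ has some exponent less than $s-1$. It is therefore annihilated by the product of the finite differences of order $s-1$ in all coordinates. Hence $q(xA)\ge m(s-1)$, and Theorem~\ref{thm:lower} gives $\kloc\ge2(s-1)$. For the upper bound, apply the scalar update of Theorem~\ref{thm:upper}, with $s$ branches, in each coordinate.
\end{proof}

By \eqref{eq:universal}, no collision is easier than the grid by more than an absolute constant factor in the exponent. At the other end, the line is the hardest linear collision to stabilize.

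\begin{theorem}[Worst case]
\label{thm:worst}
Let $A\subset\R^m$ be any set of $n$ points, and let $k=\lceil(n-1)/m\rceil$. There is a polynomial update $g(y,x)$ that fixes every point of $xA$ and whose Jacobian in $y$ has all eigenvalues equal to $1-x^{2k}$ at those points. Consequently,
\[
\max_{A\subset\R^m,\ |A|=n}\kloc(x\mapsto xA)=2\left\lceil\frac{n-1}{m}\right\rceil .
\]
\end{theorem}

The proof is in Appendix~\ref{app:worst}. Unlike Theorem~\ref{thm:upper}, this statement is local: it does not exclude additional attractors.

\section{Conclusions}
\label{sec:conclusion}

For smooth branches on a line, the representation theorem of \cite{JL} can be improved to a smooth update with no excluded inputs. No smooth update, however, has a gap bounded away from zero near any collision. We determined the exact loss for lines and cubic grids, and the worst local loss over all linear collisions.

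We have not shown that the rate of Theorem~\ref{thm:worst} is compatible with almost everywhere convergence for every set $A$. We have also not determined the exponent for tangent branches. Finally, our rates are asymptotic in $t$ and do not bound the time spent near basin boundaries.

\appendix

\section{Proofs of Theorems \ref{thm:cluster} and \ref{thm:lower}}
\label{app:lower}

\subsection{The gap as a convergence rate}

The following standard fact is used only to interpret the gap.

\begin{lemma}[Slow trajectories]
\label{lem:cone}
Let $a$ be a Lyapunov stable fixed point of a $C^1$ map $g$, with $\rho:=\rho(Dg(a))>0$. For every small $\theta>0$ and every neighborhood $U$ of $a$, there is a nonempty open set of initializations whose trajectories stay in $U$ and satisfy $\liminf_t\|y_t-a\|^{1/t}\ge\rho-\theta$.
\end{lemma}

\begin{proof}
Write $y-a=\xi+\xi'$, where $\xi$ lies in the spectral subspace of $J=Dg(a)$ for the eigenvalues of modulus $\rho$, and $\xi'$ lies in the complementary one. Choose norms on these subspaces with $|J\xi|\ge(\rho-\theta/2)|\xi|$ and $|J\xi'|\le(\rho-2\theta)|\xi'|$. Shrink $U$ so that both components of the nonlinear remainder are at most $(\theta/2)\max\{|\xi|,|\xi'|\}$ on $U$. Then a step taken in $U$ preserves the open cone $|\xi'|<|\xi|$ and multiplies $|\xi|$ by at least $\rho-\theta$ there. By stability, points of the cone close to $a$ never leave $U$.
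\end{proof}

\subsection{Proof of Theorem \ref{thm:cluster}}

Center the ball at the origin. Write $A=\{a_1,\dots,a_n\}$ and $v(y)=y-g(y)$. Define the Bezoutian kernel $B$ by
\[
H(y,y')=\int_0^1Dv\big(y'+t(y-y')\big)\,dt,\qquad B(y,y')=\det H(y,y').
\]

\textbf{Step 1: The kernel is diagonal on $A$.}
We have $H(a_i,a_j)(a_i-a_j)=v(a_i)-v(a_j)=0$. Hence $B(a_i,a_j)=0$ for $i\ne j$. On the diagonal,
\[
B(a_i,a_i)=\det(I-Dg(a_i))=\prod_\lambda(1-\lambda),
\]
where $\lambda$ runs over the eigenvalues of $Dg(a_i)$. Real eigenvalues are at most $1$, and the others come in conjugate pairs. So, with $\gamma_i=1-\rho(Dg(a_i))\ge0$,
\[
B(a_i,a_i)=\prod_\lambda|1-\lambda|\ge\gamma_i^m .
\]

\textbf{Step 2: Cancellation to order $2q$.}
Since $q\le q(A)$, polynomials of degree less than $q$ do not give all functions on $A$. So there is a unit vector $c\in\R^n$ with $\sum_ic_iP(a_i)=0$ for every such polynomial $P$.

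Let $T$ be the Taylor polynomial of $B$ at $(0,0)$ of total degree $2q-1$. Each of its monomials has degree less than $q$ in $y$ or in $y'$. Hence $\sum_{i,j}c_ic_jT(a_i,a_j)=0$. The derivatives of $B$ of order $2q$ are bounded by $C_{n,m}\Lambda^m$, so $|B-T|\le C_{n,m}\Lambda^m\varepsilon^{2q}$ on $A\times A$. Therefore
\[
\min_i\gamma_i^m\le\sum_ic_i^2B(a_i,a_i)=\sum_{i,j}c_ic_j(B-T)(a_i,a_j)\le n\,C_{n,m}\Lambda^m\varepsilon^{2q}.
\]
Taking $m$-th roots proves the theorem. \qed

\subsection{Even order of vanishing}

The next lemma is a version, for smooth matrix families, of the even contact order of stable polynomials \cite{Knese,BKPS}. We give a direct proof.

\begin{lemma}[Rounding]
\label{lem:round}
Let $M(x)$ be a smooth family of $N\times N$ matrices with $\rho(M(x))\le1$ for all small real $x\ne0$. Let $k\ge1$ be an integer. If $1-\rho(M(x))=o(|x|^{2k-2})$ as $x\to0$, then $1-\rho(M(x))=O(x^{2k})$.
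\end{lemma}

\begin{proof}
\textbf{Step 1: Reduction to a polynomial family.}
Let $T$ be the Taylor polynomial of $M$ of degree $2kN$. By Elsner's inequality \cite{Elsner}, the Hausdorff distance between the spectra of $M$ and $T$ is at most $(\|M\|+\|T\|)^{1-1/N}\|M-T\|^{1/N}$, which is $o(x^{2k})$. Put $\widetilde M=(1-x^{2k})T$. Since $\rho(M(x))\to1$,
\[
1-\rho(\widetilde M(x))=1-\rho(M(x))+(1+o(1))\,x^{2k}.
\]
For small $x\ne0$, the left side is thus positive and at least $1-\rho(M(x))$. It is also $o(|x|^{2k-2})$. It suffices to show that it is comparable to $|x|^{2s}$ for an integer $s\ge0$, since then $s\ge k$.

\textbf{Step 2: Puiseux expansions.}
By Puiseux's theorem, there are an integer $\nu\ge1$ and functions $\lambda_1,\dots,\lambda_N$, holomorphic near $0$, whose values at $\zeta$ are the eigenvalues of $\widetilde M(\zeta^\nu)$. Let $\omega$ range over the $2\nu$-th roots of unity. For $t>0$, the input $x=(\omega t)^\nu=\pm t^\nu$ is real, and both signs occur. So $|\lambda_l(\omega t)|<1$ for all $l$, all $\omega$ and all small $t>0$.

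If $|\lambda_l(0)|<1$, then $1-|\lambda_l|$ is comparable to $1$. Otherwise $|\lambda_l(0)|=1$, and expanding $\log(\lambda_l/\lambda_l(0))$ gives
\[
\log|\lambda_l(\omega t)|=\sum_{j\ge1}\operatorname{Re}(c_j\omega^j)\,t^j<0 .
\]
Let $j$ be the least index such that $\operatorname{Re}(c_j\omega^j)\ne0$ for some $\omega$. For this $j$, the numbers $\operatorname{Re}(c_j\omega^j)$ are all nonpositive and not all zero. Hence $\sum_\omega\omega^j\ne0$, which forces $2\nu\mid j$. Then $\omega^j=1$ for every $\omega$, so $1-|\lambda_l(\omega t)|$ is comparable to $t^j=|x|^{j/\nu}$ on every ray. The exponent $j/\nu$ is even. Taking the minimum over $l$ completes the proof.
\end{proof}

\subsection{Final proof of Theorem \ref{thm:lower}}

The set $\cF(x)$ lies in a ball of radius $O(|x|)$ around $f_1(0)$, and the derivatives of $g$ are locally bounded. Theorem~\ref{thm:cluster} gives $\gamma_g(x)=O(|x|^{2q/m})$. For $k=\lceil q/m\rceil$ we have $2q/m>2k-2$. The block diagonal matrix
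\[
M(x)=\bigoplus_{i=1}^nD_yg(f_i(x),x)
\]
is smooth, and $1-\rho(M(x))=\gamma_g(x)\ge0$ for small $x\neq0$. Lemma~\ref{lem:round} gives $\gamma_g(x)=O(x^{2k})$.

For \eqref{eq:universal}, let $q\ge1$ be the least integer with $\binom{q+m}{m}\ge n$. Counting dimensions shows that $q(\cF(x))\ge q$ for $x\ne0$. Moreover, $n\le\binom{q+m}{m}\le(\mathrm e(1+q/m))^m$, so $q/m\ge n^{1/m}/\mathrm e-1$. \qed

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

Fix $b\in\R^n$ with $\sum_ib_i=0$. Repeated entries and $b=0$ are allowed. We use the notation \eqref{eq:data}--\eqref{eq:update}. Until the final subsection, the constants $c,C>0$ depend only on $n$ and $m$.

The polynomial $h$ is homogeneous of degree $2km+1$ in $(u,b)$, and $|u|,|b_i|\le\sqrt n\,r(u)$. Hence
\begin{equation}
\label{eq:hbound}
|h|\le C\alpha^mr,\qquad |h'|\le C\alpha^m .
\end{equation}
By \eqref{eq:field}, the zeros of $v$ are the finitely many points $ue_1$ with $h(u)=0$, that is, with $p(u)p'(u)=0$.

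\subsection{Adapted coordinates}

For $j\ge0$, the polynomial
\[
\Phi_j(u)=\int_0^u\alpha(s)^j\,ds
\]
is an increasing homeomorphism of $\R$, and $\Phi_0(u)=u$. Set $w_0=z_0$ and $w_j=z_j+\Phi_j(z_0)$ for $1\le j\le m-1$. This change of variables and its inverse are polynomial. It transforms $v$ into the vector field
\begin{equation}
\label{eq:W}
W_j=\eta^j\big(w_{j+1}-\Phi_{j+1}(w_0)\big)\quad(j\le m-2),\qquad W_{m-1}=-\eta^{m-1}h(w_0).
\end{equation}
Put $u_j=\Phi_j^{-1}(w_j)$. At the point $z=ue_1$, all the $u_j$ equal $u$. Define
\begin{align*}
\delta_j&=|u_j-u_{j+1}|, & \beta_j&=\max\{\alpha(u_j),\alpha(u_{j+1})\} && (j\le m-2),\\
\delta_{m-1}&=|h(u_{m-1})|/\alpha(u_{m-1})^m, & \beta_{m-1}&=\alpha(u_{m-1}),\\
\bar\delta_j&=\operatorname{diam}\{u_0,\dots,u_j\}, & \bar\beta_j&=\max_{l\le j}\alpha(u_l) && (j\le m-1),
\end{align*}
with $\delta_{m-1}=0$ if $\alpha(u_{m-1})=0$. Finally, let $G_j=\beta_j^{2m}\delta_j^2$.

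\begin{lemma}[Comparisons]
\label{lem:compare}
\leavevmode
\begin{enumerate}
\item[(a)] For $0\le j\le2m$, $u,u'\in\R$ and $\beta=\max\{\alpha(u),\alpha(u')\}$,
\[
c\,\beta^j|u-u'|\le|\Phi_j(u)-\Phi_j(u')|\le\beta^j|u-u'| .
\]
\item[(b)] For $j\le m-1$, we have $\bar\beta_j^{2m}\bar\delta_j^2\le C\sum_{l<j}G_l$.
\item[(c)] If $\bar\delta_j\le\delta_j$, then $\bar\beta_j\le C\beta_j$. If $\theta\delta_j\le\bar\delta_j$ with $\theta>0$, then $\beta_j\le(1+2/\theta)^{2k}\bar\beta_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The upper bound holds because $\alpha(s)$ increases with $|s|$. For the lower bound, assume $|u|\ge|u'|$, so that $|u-u'|\le2|u|$. On the quarter of the interval nearest to $u$, we have $|s|\ge|u|/2$ and hence $\alpha(s)\ge4^{-k}\beta$.

(b) The smallest and largest of $u_0,\dots,u_j$ are at distance $\bar\delta_j$, and $\alpha$ equals $\bar\beta_j$ at one of them. By (a) and the triangle inequality,
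\[
c\,\bar\beta_j^m\bar\delta_j\le\sum_{l<j}|\Phi_m(u_l)-\Phi_m(u_{l+1})|\le\sum_{l<j}\beta_l^m\delta_l .
\]
Now square both sides.

(c) The function $r=\alpha^{1/(2k)}$ is $1$-Lipschitz, and $\alpha(u_j)\le\min\{\beta_j,\bar\beta_j\}$. Hence
\[
\bar\beta_j^{1/(2k)}\le\beta_j^{1/(2k)}+\bar\delta_j,\qquad \beta_j^{1/(2k)}\le\bar\beta_j^{1/(2k)}+\delta_j .
\]
By $|u|\le r(u)$ and \eqref{eq:hbound}, we also have $\delta_j\le C\beta_j^{1/(2k)}$ and $\bar\delta_j\le2\bar\beta_j^{1/(2k)}$. Both claims follow.
\end{proof}

\subsection{A Lyapunov function}

Let $V=\sum_{j=0}^{m-1}V_j$, where
\begin{align*}
V_j&=\int_{u_{j+1}}^{u_j}\big(\Phi_{2m-1-j}(s)-\Phi_{2m-1-j}(u_{j+1})\big)\,\alpha(s)^j\,ds\qquad(j\le m-2),\\
V_{m-1}&=\int_0^{u_{m-1}}h(s)\,\alpha(s)^{m-1}\,ds .
\end{align*}

\begin{lemma}[Shape of $V$]
\label{lem:shape}
The function $V$ has compact sublevel sets, and each point $z=b_ie_1$ is a strict local minimum. Moreover, $V$ is $C^1$ in $w$, with $\partial V/\partial w_j=X_j+X_j'$, where
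\begin{align*}
X_j&=\Phi_{2m-1-j}(u_j)-\Phi_{2m-1-j}(u_{j+1})\quad(j\le m-2), & X_{m-1}&=h(u_{m-1}),\\
X_j'&=\alpha(u_j)^{2m-2j}\big(\Phi_{j-1}(u_j)-\Phi_{j-1}(u_{j-1})\big)\quad(j\ge1), & X_0'&=0 .
\end{align*}
\end{lemma}

\begin{proof}
For $j\le m-2$, the term $V_j$ is nonnegative and vanishes only when $u_j=u_{j+1}$. It tends to infinity when $|u_j|\to\infty$ with $u_{j+1}$ bounded. The term $V_{m-1}$ tends to infinity with $|u_{m-1}|$. Thus a bound on $V$ bounds $u_{m-1},\dots,u_0$ in turn. Since $h$ has the sign of $(p^2)'$, the term $V_{m-1}$ has a strict local minimum at each root of $p$, whatever its multiplicity. This proves the first sentence.

Differentiating in $u_j$ and dividing by $dw_j/du_j=\alpha(u_j)^j$ gives $\partial V_j/\partial w_j=X_j$ and $\partial V_{j-1}/\partial w_j=X_j'$. The division is valid unless $b=0$ and $w_j=0$. Since $V$, $X_j$ and $X_j'$ are continuous, the formula extends to that case by the mean value theorem.
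\end{proof}

\begin{lemma}[Dissipation]
\label{lem:dissipation}
There is $\eta>0$, depending only on $n$ and $m$, such that
\[
\langle\nabla_wV,W\rangle\le-c\sum_{j=0}^{m-1}G_j\qquad\text{for all }w\text{ and }b .
\]
\end{lemma}

\begin{proof}
Write $W_j=\eta^j(Y_j+Y_j')$, where
\begin{align*}
Y_j&=\Phi_{j+1}(u_{j+1})-\Phi_{j+1}(u_j), & Y_j'&=\Phi_{j+1}(u_j)-\Phi_{j+1}(u_0) &&(j\le m-2),\\
Y_{m-1}&=-h(u_{m-1}), & Y_{m-1}'&=h(u_{m-1})-h(u_0).
\end{align*}
We have $X_jY_j\le0$ for every $j$. Lemma~\ref{lem:compare}(a) and \eqref{eq:hbound} give
\begin{equation}
\label{eq:sizes}
\begin{aligned}
|X_j|&\asymp\beta_j^{2m-1-j}\delta_j, &\qquad |X_j'|&\le C\bar\beta_j^{2m-1-j}\bar\delta_j,\\
|Y_j|&\asymp\beta_j^{j+1}\delta_j, & |Y_j'|&\le C\bar\beta_j^{j+1}\bar\delta_j ,
\end{aligned}
\end{equation}
where $\asymp$ means equality up to factors depending only on $n$ and $m$. We claim that
\begin{equation}
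\label{eq:triangular}
(X_j+X_j')(Y_j+Y_j')\le-c_0G_j+C_0\sum_{l<j}G_l ,
\end{equation}
with $c_0,C_0>0$ independent of $\eta$.

\textbf{Case 1: $\bar\delta_j\le\theta\delta_j$,} where $\theta=\theta(n,m)\in(0,1]$ is small. By \eqref{eq:sizes} and Lemma~\ref{lem:compare}(c), we have $|X_j'|\le C\theta|X_j|$ and $|Y_j'|\le C\theta|Y_j|$. Fix $\theta$ so that $C\theta\le1/2$. The left side of \eqref{eq:triangular} is then at most $X_jY_j/4\le-c_0G_j$.

\textbf{Case 2: $\bar\delta_j>\theta\delta_j$.} Now $\delta_j\le C\bar\delta_j$, and $\beta_j\le C\bar\beta_j$ by Lemma~\ref{lem:compare}(c). So both $G_j$ and the absolute value of the left side of \eqref{eq:triangular} are at most $C\bar\beta_j^{2m}\bar\delta_j^2$. Lemma~\ref{lem:compare}(b) gives \eqref{eq:triangular} for $C_0$ large enough.

Multiply \eqref{eq:triangular} by $\eta^j$ and sum over $j$. For $\eta=\min\{1/2,c_0/(4C_0)\}$, the coefficient of $G_l$ is at most $-c_0\eta^l+2C_0\eta^{l+1}\le-c_0\eta^l/2$.
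\end{proof}

We fix this $\eta$ from now on.

\subsection{Descent in discrete time}

Regard $V$ as a function of $z$, and define the scale $R(z,b)=\max_jr(u_j)$. It is continuous in $(z,b)$, has compact sublevel sets, and vanishes only at $z=0$, $b=0$.

\begin{lemma}[Uniform step size]
\label{lem:step}
There is $\sigma_0>0$, depending only on $n$ and $m$, such that
\[
V(z+\sigma v(z))<V(z)\qquad\text{whenever }v(z)\ne0\text{ and }0<\sigma R(z,b)^{2k}\le\sigma_0 .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Scaling.}
Let $S_\lambda$ multiply $z_j$ by $\lambda^{2kj+1}$. Replacing $(z,b)$ by $(S_\lambda z,\lambda b)$ multiplies $R$ and each $u_j$ by $\lambda$, and multiplies $V$ by $\lambda^{2k(2m-1)+2}$. Also $v(S_\lambda z;\lambda b)=\lambda^{2k}S_\lambda v(z;b)$. Taking $\lambda=1/R$, we may assume that $R(z,b)=1$ and $\sigma\le\sigma_0$.

\textbf{Step 2: Bounds at unit scale.}
Put $E=\bar\delta_{m-1}+\delta_{m-1}$. On the compact set $\{1/2\le R\le2\}$ we claim that
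\begin{equation}
\label{eq:angle}
\|\nabla V\|+\|v\|\le CE,\qquad \langle\nabla V,v\rangle\le-cE^2 .
\end{equation}
The first bound follows from \eqref{eq:sizes}, since the Jacobian of $z\mapsto w$ and its inverse are bounded there. For the second, by Lemma~\ref{lem:dissipation} it suffices to show that $\sum_jG_j\ge cE^2$. Note that $\bar\beta_{m-1}=R^{2k}\ge c$. If $\delta_{m-1}\le\bar\delta_{m-1}$, apply Lemma~\ref{lem:compare}(b). Otherwise Lemma~\ref{lem:compare}(c) gives $\beta_{m-1}\ge c$, so $G_{m-1}\ge cE^2$.

\textbf{Step 3: One step.}
Let $z'=z+\sigma'v(z)$ with $0\le\sigma'\le\sigma$. By compactness, if $\sigma_0$ is small, this whole segment lies in $\{1/2\le R\le2\}$, where $\|Dv\|\le C$. Thus
\[
\|v(z')-v(z)\|\le C\sigma_0\|v(z)\|\le\tfrac12\|v(z)\| .
\]
Hence $0<\|v(z)\|\le2\|v(z')\|\le CE(z')$. By \eqref{eq:angle},
\[
\langle\nabla V(z'),v(z)\rangle\le-cE(z')^2+C\sigma_0E(z')^2<0
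\]
for small $\sigma_0$. Integrating over $\sigma'$ proves the lemma.
\end{proof}

\subsection{Linearization}

Let $h(u)=0$ and $r(u)>0$, and put $\mu=h'(u)/\alpha(u)^m$. Then $|\mu|\le C$ by \eqref{eq:hbound}. Linearize \eqref{eq:W} and divide the $j$-th coordinate by $\alpha(u)^j$. This shows that $Dv(ue_1)$ is similar to $\alpha(u)L_\mu$, where
\[
(L_\mu\zeta)_j=\eta^j(\zeta_{j+1}-\zeta_0)\quad(j\le m-2),\qquad (L_\mu\zeta)_{m-1}=-\eta^{m-1}\mu\,\zeta_0 .
\]

\begin{lemma}[Spectra at the equilibria]
\label{lem:spectra}
\leavevmode
\begin{enumerate}
\item[(a)] If $p'(u)=0$ and $p(u)\ne0$, then $Dv(ue_1)$ has a positive real eigenvalue.
\item[(b)] If $u$ is a simple root of $p$, then $\mu=p'(u)^2/r(u)^{2n-2}$. Moreover, $\rho(I+sL_\mu)\le1-cs\mu$ for $0<s\le s_0$, where $s_0$ depends only on $n$ and $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $b\ne0$, so $r>0$ everywhere.

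(a) At $u$ we have $p''/p=(p'/p)'=-\sum_i(u-b_i)^{-2}<0$, so $\mu<0$. Expansion along the last row gives $\det(-L_\mu)=\eta^{m(m-1)/2}\mu<0$. The monic polynomial $\det(\lambda I-L_\mu)$ therefore has a positive root.

(b) The formula for $\mu$ follows from \eqref{eq:data}. It is unchanged by scaling $(u,b)$, so we may assume $r(u)=1$. Substitute $u_j=u+t\zeta_j$. Up to $O(t^3)$, the quantities $V-V(ue_1)$ and $\sum_jG_j$ equal $t^2Q(\zeta)$ and $t^2\cE(\zeta)$, where
\[
2Q(\zeta)=\sum_{j\le m-2}(\zeta_j-\zeta_{j+1})^2+\mu\zeta_{m-1}^2,\qquad
\cE(\zeta)=\sum_{j\le m-2}(\zeta_j-\zeta_{j+1})^2+\mu^2\zeta_{m-1}^2 .
\]
All functions involved are smooth here. Dividing the inequality of Lemma~\ref{lem:dissipation} by $t^2$ and letting $t\to0$ gives $\langle\nabla Q(\zeta),L_\mu\zeta\rangle\le-c\,\cE(\zeta)$.

Since $0<\mu\le C$, the form $Q$ is positive definite, $\cE\ge c\mu Q$, and $Q(L_\mu\zeta)\le C\|L_\mu\zeta\|^2\le C\cE(\zeta)$. For small $s$ it follows that
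\[
Q(\zeta+sL_\mu\zeta)\le Q(\zeta)-cs\,\cE(\zeta)+Cs^2\cE(\zeta)\le(1-c's\mu)\,Q(\zeta).
\]
Thus $I+sL_\mu$ has operator norm at most $1-c's\mu/2$ for the norm $\sqrt Q$.
\end{proof}

\subsection{Final proof of Theorem \ref{thm:upper}}

Let $\bar b(x)$ be the mean of the $b_i(x)$, let $b^\circ(x)=(b_i(x)-\bar b(x))_i$, and define
\[
g(y,x)=\bar b(x)e_1+\hat g\big(y-\bar b(x)e_1;\,b^\circ(x)\big).
\]
The vectors $b=b^\circ(x)$ range over a bounded set, on which constants may now depend. We choose $\tau$ small enough for each of the three arguments below.

\textbf{Regularity.}
The field $v$ is polynomial in $(z,b)$ and has degree at most $2km+1$ in $z$. So the first derivatives of $v/(1+\|z\|^2)^{km+1}$ in $(z,b)$ are bounded for bounded $b$. Hence $g$ is smooth and globally Lipschitz. For small $\tau$ we have $\|D_yg-I\|\le1/2$, so $g(\cdot,x)$ is a diffeomorphism.

\textbf{Representation.}
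Since $\alpha(s)\ge s^{2k}$,
\[
\frac{|u_j|^{2kj+1}}{2kj+1}\le|w_j|\le C(1+\|z\|)^{2kj+1}.
\]
Thus $R\le C(1+\|z\|)$. The step $\sigma=\tau(1+\|z\|^2)^{-km-1}$ then satisfies $\sigma R^{2k}\le C\tau\le\sigma_0$. By Lemma~\ref{lem:step}, $V$ strictly decreases under $\hat g$ except at its finitely many fixed points.

By Lemma~\ref{lem:shape}, every trajectory is bounded, and $V$ converges along it. Each limit point $z_*$ satisfies $V(\hat g(z_*))=V(z_*)$ and so is fixed. The increments of the trajectory therefore tend to zero. As there are finitely many fixed points, the trajectory converges to one of them.

Each $b_ie_1$ is a strict local minimum of $V$, so it is Lyapunov stable. Since it is an isolated fixed point and all trajectories converge, it attracts a neighborhood. At every other fixed point, $D\hat g$ has an eigenvalue greater than $1$ by Lemma~\ref{lem:spectra}(a). For a $C^1$ diffeomorphism of $\R^m$, the points converging to a fixed point with an eigenvalue of modulus greater than $1$ form a null set. This is a standard consequence of the center-stable manifold theorem; see \cite[Theorem III.7]{Shub} and \cite{Lee}. Hence almost every trajectory converges to a branch.

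\textbf{Rate.}
If $b_i$ is a multiple root of $p$, the claimed lower bound is zero and follows from stability. Otherwise $D\hat g(b_ie_1)$ is similar to $I+sL_\mu$, where
\[
s=\tau(1+b_i^2)^{-km-1}\alpha(b_i)\le s_0 .
\]
Lemma~\ref{lem:spectra}(b) gives a gap of at least $c\,r(b_i)^{2k}\,p'(b_i)^2/r(b_i)^{2n-2}$. Since $b$ is centered, $\Delta/(2\sqrt n)\le r(b_i)\le\sqrt2\,\Delta$. This is the stated bound. \qed

\section{Proof of Theorem \ref{thm:worst}}
\label{app:worst}

We first find equations for $A$ whose degrees have a small sum. We then spread this sum evenly over the $m$ eigenvalues.

\subsection{Equations of small total degree}

We use the Segre bound of Nagel and Trok \cite{NT} for points of multiplicity two. In affine terms it reads as follows.

\begin{theorem}[Nagel--Trok]
\label{thm:NT}
Let $A\subset\R^m$ be finite with $|A|\ge2$, and let
\[
D=\max_L\left\lfloor\frac{2|A\cap L|-2}{\dim L}\right\rfloor ,
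\]
where $L$ ranges over the affine subspaces of positive dimension. Then arbitrary values and gradients at the points of $A$ are attained by a polynomial of degree at most $D+1$.
\end{theorem}

\begin{lemma}[Degree budget]
\label{lem:budget}
For every finite nonempty $A\subset\R^m$, there are a basis $\xi_1,\dots,\xi_m$ of linear forms and polynomials $P_1,\dots,P_m$ such that
\[
P_j(a)=0,\quad dP_j(a)=\xi_j\quad(a\in A),\qquad \sum_{j=1}^m(\deg P_j-1)\le2|A|-2 .
\]
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being empty. If $A=\{a\}$, take $P_j=y_j-a_j$. Otherwise let $L$ attain the maximum $D$ in Theorem~\ref{thm:NT}, and put $\ell=\dim L$. A line through two points of $A$ shows that $D\ge2$, so $L$ meets $A$.

Let $\pi$ be the quotient map by the direction space of $L$. It sends $A\cap L$ to one point, so $|\pi(A)|\le|A|-|A\cap L|+1$. Apply the induction hypothesis to $\pi(A)$ and compose with $\pi$. This gives $m-\ell$ independent forms and corresponding polynomials, which contribute at most $2|A|-2|A\cap L|$ to the sum.

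Complete these forms to a basis. For each of the $\ell$ new forms, Theorem~\ref{thm:NT} provides a polynomial of degree at most $D+1$ with the required values and differentials. These contribute at most $\ell D\le2|A\cap L|-2$. Adding the two contributions proves the lemma.
\end{proof}

\subsection{Final proof of Theorem \ref{thm:worst}}

Use the forms $\xi_j$ of Lemma~\ref{lem:budget} as coordinates. Since $2n-2\le2km$, we can choose integers $d_j\ge\deg P_j-1\geq 0$ with $\sum_jd_j=2km$. Reorder the coordinates so that $d_1\le\dots\le d_m$. The functions
\[
\hat P_j(y,x)=x^{d_j+1}P_j(y/x)
\]
are polynomials. For $a\in A$ they satisfy
\[
\hat P(xa,x)=0,\qquad D_y\hat P(xa,x)=\operatorname{diag}(x^{d_1},\dots,x^{d_m}).
\]

Let $s_j=\sum_{l<j}(d_l-2k)$ for $1\le j\le m+1$. This sequence is convex with $s_1=s_{m+1}=0$, so every $s_j\le0$. Let $K$ be the companion matrix of $(\lambda-1)^m$. Its nonzero entries are $K_{1j}=(-1)^{j-1}\binom mj$ and $K_{j+1,j}=1$. Define
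\[
T_{ij}(x)=K_{ij}\,x^{s_i-s_{j+1}} .
\]
The exponent is $-s_{j+1}\ge0$ in the first row and $0$ on the subdiagonal. So $T$ is a polynomial matrix, and
\[
g(y,x)=y-T(x)\hat P(y,x)
\]
is a polynomial update that fixes $xA$ pointwise.

Since $d_j-s_{j+1}=2k-s_j$, the $(i,j)$ entry of $I-D_yg(xa,x)$ is $x^{2k}K_{ij}x^{s_i-s_j}$. For $x\ne0$, this matrix is similar to $x^{2k}K$ through $\operatorname{diag}(x^{s_1},\dots,x^{s_m})$. Hence all eigenvalues of $D_yg(xa,x)$ equal $1-x^{2k}$, and by continuity this also holds at $x=0$.

For $0<|x|\le1$, every point of $xA$ is therefore asymptotically stable with gap $x^{2k}$. This gives $\kloc\le2k$ for every $A$. By Corollary~\ref{cor:line}, equality holds for $A=\{e_1,2e_1,\dots,ne_1\}$. \qed

\end{document}
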